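# Exact Covering Exponents for Deep Nets with Tree Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covering number of a class of deep nets controls the variance of the estimators built from it. For tree nets with $L$ hidden layers and $A_L$ parameters of size at most $B$, Chui, Lin and Zhou bounded the uniform $\varepsilon$-covering number by a quantity of order $B^{2(L+1)A_L}\varepsilon^{-2A_L}$. For the usual bounded activation functions, we reduce this to $B^{E_L}\varepsilon^{-A_L}$, where $E_L$ is an explicit integer between $LA_L$ and $(L+4/3)A_L$. We then prove that both exponents are exact for the usual sigmoids on every tree whose branching numbers are at least three. We also improve the associated learning rate and show that the new rate is minimax optimal under the original hypotheses.

**Keywords:** deep nets, tree structure, covering number, lower bound, learning theory

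## 1. INTRODUCTION

The theory of deep learning weighs the approximation ability of deep nets against their capacity. A standard measure of capacity is the covering number in the uniform norm, which enters generalization error estimates directly [1]. It depends on the number of parameters, on their size, and on the way in which the layers are connected.

Tree structures arise naturally in localized approximation [2] and in hierarchical regression [3]. Chui, Lin and Zhou [4] estimated the covering numbers of tree nets of arbitrary depth and deduced a learning rate for empirical risk minimization. Many related upper bounds are available [5–9]. Much less is known about lower bounds that track the depth and the size of the weights. The closest results [10, 11] concern the rectified linear unit (ReLU). There, positive homogeneity turns large weights into large outputs, which cannot happen in the hidden layers of a net with a bounded activation function.

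In this paper, we determine how the covering number of sigmoidal tree nets depends on the weight bound $B$ and the accuracy $\varepsilon$. If the tree branches at least three ways at each level and $B$ is at least a fixed power of $A_L$, then

$$\mathcal N(\varepsilon,\mathcal H_B)=A_L^{O(A_L)}\,B^{E_L}\varepsilon^{-A_L},\qquad 0<\varepsilon\le1. \tag{1}$$

Here the first factor is bounded above and below independently of $B$ and $\varepsilon$.

The upper bound uses the fact that a sigmoidal neuron is much less sensitive to the length of its weight vector than to its direction. The main work lies in the lower bound. We construct nets having a level set shaped like a staircase with rounded corners. Every neuron takes part in a corner, and the shape of that corner determines its parameters. The layers above the corner magnify the shape while hardly changing it.

## 2. DEEP NETS WITH TREE STRUCTURES

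We use the nets of [4], described neuron by neuron. Let $\mathbb I=[-1,1]$, $L\ge1$, $N_0=d$, and $N_1,\dots,N_L\ge2$. Consider a tree whose root $o$ has level $L+1$ and in which each node of level $k+1$ has $N_k$ children of level $k$. The nodes other than the root are the neurons, and those of level $0$ are the leaves. The $d$ children of a level-one node read the coordinates $x^{(1)},\dots,x^{(d)}$, respectively. Write $u\prec v$ if $u$ is a child of $v$.

Given activation functions $\phi_0,\dots,\phi_L$, a leaf $u$ reading $x^{(\ell)}$, a neuron $v$ of level $k\ge1$, and the root compute

$$h_u=\phi_0(w_ux^{(\ell)}+b_u),\qquad h_v=\phi_k\Big(\sum_{u\prec v}a_uh_u+b_v\Big),\qquad f=\sum_{u\prec o}a_uh_u. \tag{2}$$

Let $\mathcal H_B$ be the set of all such functions $f$ on $\mathbb I^d$ with parameters in $[-B,B]$.

Level $k$ contains $P_k=N_k\cdots N_L$ neurons. Set

$$U_L=\sum_{k=0}^LP_k,\qquad A_L=2U_L+P_0,\qquad E_L=2\sum_{k=0}^L(L+1-k)P_k+(L+2)P_0. \tag{3}$$

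Thus $U_L$ counts neurons and $A_L$ counts parameters. The class $\mathcal H^{tree}_{L,\alpha,\mathcal R}$ of [4] is $\mathcal H_B$ with $B=\mathcal RA_L^\alpha$, where $\alpha,\mathcal R\ge1$. Since $P_k\le2^{1-k}P_0$ for $k\ge1$, we have

$$3\cdot2^L\le3P_0\le A_L\le7P_0,\qquad LA_L\le E_L\le(L+1)A_L+P_0. \tag{4}$$

In particular, a constant raised to the power $L$ is bounded by a fixed power of $A_L$.

## 3. CAPACITY OF DEEP NETS WITH TREE STRUCTURES

Let $\mathcal N(\varepsilon,\mathcal F)$ be the least number of closed $\varepsilon$-balls of $L_\infty(\mathbb I^d)$ needed to cover $\mathcal F$. The hypothesis of [4] is that

$$|\phi_k(t)|\le1,\qquad|\phi_k(t)-\phi_k(t')|\le c_1|t-t'|,\qquad0\le k\le L, \tag{5}$$

where we take $c_1\ge1$. We also consider the condition

$$|t\,\phi_k'(t)|\le c_1\quad\text{for almost every }t,\qquad 0\le k\le L. \tag{6}$$

All five examples in [4] satisfy both: the logistic, hyperbolic tangent, arctan, Gompertz and Gaussian functions.

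**Theorem 1.** *Assume (5) and (6). For $B\ge1$ and $0<\varepsilon\le1$,*

$$\mathcal N(\varepsilon,\mathcal H_B)\le\big(6c_1^{L+1}A_L\big)^{A_L}\,B^{E_L}\varepsilon^{-A_L}. \tag{7}$$

*Under (5) alone, the same bound holds with $E_L+U_L$ in place of $E_L$.*

For the lower bound, let every $\phi_k$ equal a function $\sigma\in C^2(\mathbb R)$ with

$$\sigma(-\infty)=0,\qquad\sigma(+\infty)=1,\qquad0<\sigma'(t)\le\frac{c_1}{1+t^2}. \tag{8}$$

This implies (5) and (6), and holds for the first four examples.

**Theorem 2.** *Assume (8) and $d\ge2$, and let $\mathcal K=\{0\le k\le L:\min(d,N_k)\ge3\}$. There is a constant $C$, depending only on $\sigma$, such that for $B\ge A_L^C$ and $0<\varepsilon\le1$,*

$$\mathcal N(\varepsilon,\mathcal H_B)\ge A_L^{-CA_L}\Big(\frac{B^{L+2}}\varepsilon\Big)^{P_0}\prod_{k\in\mathcal K}\Big(\frac{B^{L+1-k}}\varepsilon\Big)^{2P_k}. \tag{9}$$

*In particular, if $N_0,\dots,N_L\ge3$, then*

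$$A_L^{-CA_L}\le\frac{\mathcal N(\varepsilon,\mathcal H_B)}{B^{E_L}\varepsilon^{-A_L}}\le A_L^{CA_L}. \tag{10}$$

*If $\sigma'$ decays exponentially, as it does for the logistic, hyperbolic tangent and Gompertz functions, then $B\ge CA_L$ suffices.*

Both theorems are proved in section 5. For comparison, [4, Theorem 1] states that for $B=\mathcal RA_L^\alpha$,

$$\mathcal N(\varepsilon,\mathcal H_B)\le\Big(\frac{2^{L+5/2}c_1^{L+3/2}B^{L+1}}\varepsilon\Big)^{2A_L}. \tag{11}$$

Since $A_L\le B$ and $E_L+U_L\le(L+2)A_L$, both bounds of Theorem 1 are smaller than (11) throughout this range. Moreover, (4) and (10) give

$$\log\mathcal N(\varepsilon,\mathcal H_B)=A_L\big(L\log B+\log(1/\varepsilon)+O(\log B)\big).$$

As $L\to\infty$, this is asymptotic to one half of the logarithm of the right side of (11).

We next compare with other work. The estimate (11) improved that of Guo, Shi and Lin [5], and resembles the finite-sample bound of Anthony and Bartlett [6, Theorem 14.5]. The usual method for the uniform norm rounds each parameter separately; see Schmidt-Hieber [7, Lemma 5] and Liu et al. [8, Lemma C.3]. The second assertion of Theorem 1 is that method with the mesh adapted to the level, and we claim no new idea for it. Bound (7) saves a further factor $B$ for every neuron. For example, when $L=2$ and $N_0=N_1=N_2=3$, the orders are as follows.

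| Estimate | Order |
|---|---|
| Bound (11) | $B^{630}\varepsilon^{-210}$ |
| Separate rounding | $B^{351}\varepsilon^{-105}$ |
| Exact order (10) | $B^{312}\varepsilon^{-105}$ |

Shen [9] improves rounding bounds by a factor that counts permutations of neurons and does not grow with $B$. For ReLU nets, Ou and Bölcskei [10] determine the logarithm of the covering number up to constant factors. Deng, Shen and Xiong [11] obtain the sharp exponent of $1/\varepsilon$ for ReLU nets under an identifiability condition. We know of no earlier determination of the exponent of $B$ for deep sigmoidal nets.

Our proof of Theorem 2 is a quantitative identifiability argument. Qualitative identifiability of deep sigmoidal nets goes back to Fefferman [12]. The idea of reading weights from the intersections of neuron boundaries appears, for ReLU nets, in Rolnick and Kording [13].

When some $N_k$ equals two, the exponents in (9) are within an absolute constant factor of those in (7), by (4), but we do not determine them exactly. The remark after Lemma 2 describes the obstacle.

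## 4. GENERALIZATION ERROR ESTIMATES FOR DEEP NETS

Let $D=\{(x_i,y_i)\}_{i=1}^m$, $m\ge2$, be an independent sample from a probability measure $\rho$ on $\mathbb I^d\times[-M,M]$, where $M\ge1$. Write $f_\rho$ for the regression function and $\|\cdot\|_\rho$ for the $L_2$ norm of the marginal on $\mathbb I^d$. Put

$$\mathcal E_D(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$

Let $f_D$ minimize $\mathcal E_D$ over $\mathcal H_B$, with $B=\mathcal RA_L^\alpha$, and let $\pi_M$ denote truncation to $[-M,M]$. As in [4], suppose that for some $\beta,\tilde c>0$,

$$\min_{h\in\mathcal H_B}\|h-f_\rho\|_{L_\infty(\mathbb I^d)}\le\tilde cA_L^{-\beta}. \tag{12}$$

For fixed $C',C''>0$, choose the size of the tree so that

$$C'\Big(\frac m{L\log m}\Big)^{\frac1{2\beta+1}}\le A_L\le C''\Big(\frac m{L\log m}\Big)^{\frac1{2\beta+1}}. \tag{13}$$

The constants in the next two theorems do not depend on $m$, $\delta$ or the tree.

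**Theorem 3.** *Assume (5), (12) and (13), and let $0<\delta<1$. With probability at least $1-\delta$,*

$$\|\pi_Mf_D-f_\rho\|_\rho^2\le C\Big(\frac{L\log m}m\Big)^{\frac{2\beta}{2\beta+1}}+\frac{C\log(2/\delta)}m.$$

**Theorem 4.** *There is an activation function satisfying (5) with $c_1=1$ for which the following holds. Let $m$ be sufficiently large and let the tree satisfy (13). For every estimator $\hat f$, there is a measure $\rho$ with $f_\rho\in\mathcal H_B$ such that, with probability at least $1/2$,*

$$\|\hat f-f_\rho\|_\rho^2\ge c\Big(\frac{L\log m}m\Big)^{\frac{2\beta}{2\beta+1}}.$$

The rate in [4, Theorem 3] is $L^{2\beta}m^{-2\beta/(2\beta+1)}\log m$, obtained with $LA_L\asymp m^{1/(2\beta+1)}$. Theorem 3 lowers the powers of both $L$ and $\log m$. This gain comes from the choice (13) and a standard oracle inequality, and does not require the exact exponents.

Theorem 4 shows that no further gain is possible under these hypotheses. It concerns one activation function and makes no claim about the logistic function. Its proof adapts to trees the sawtooth compositions of Telgarsky [14] and the classical method of reading the digits of a frequency [6, Chapter 7].

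## 5. PROOFS OF MAIN RESULTS

Throughout, $A=A_L$ and $|\cdot|$ denotes the maximum norm of a vector. We begin with a single neuron.

**Lemma 1.** *Let $\phi$ satisfy (5) and (6), and let $n\ge1$, $B\ge1$, $0<\eta\le1$. There is a set $W\subset[-B,B]^{n+1}$ of at most $(6/\eta)^{n+1}B^n$ points such that each $\mathbf w\in[-B,B]^{n+1}$ has some $\mathbf w'\in W$ with*

$$\sup_{|\xi|\le1}|\phi(\mathbf w\cdot\xi)-\phi(\mathbf w'\cdot\xi)|\le(n+1)c_1\eta.$$

*Under (5) alone, $(2B/\eta)^{n+1}$ points suffice.*

**Proof.** For $r\ge1$, the interval $[-r,r]$ contains an $\eta$-net of at most $2r/\eta$ points. Rounding all coordinates proves the last assertion. It also handles the vectors with $|\mathbf w|\le1$, using $(2/\eta)^{n+1}$ points.

Suppose that $|\mathbf w|>1$. Multiply $\mathbf w$ by a factor in $[1,e^\eta)$ so that its norm becomes one of the numbers $r_i=Be^{-i\eta}\ge1$, $i\ge0$. By (6), the neuron changes by at most $c_1\eta$. The new vector lies on one of the $2(n+1)$ faces of $[-r_i,r_i]^{n+1}$. Rounding its remaining $n$ coordinates costs at most $nc_1\eta$.

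Since $\sum_{i\ge0}e^{-in\eta}\le2/\eta$, the total number of points is at most

$$(2/\eta)^{n+1}+2(n+1)(2B/\eta)^n(2/\eta)\le(6/\eta)^{n+1}B^n.\qquad\square$$

**Proof of Theorem 1.** At each neuron of level $k$, apply Lemma 1 to the vector formed by its bias and its $n$ incoming weights, with

$$\eta=\frac{\varepsilon}{A(c_1B)^{L+1-k}}.$$

Here $n=1$ for a leaf and $n=N_{k-1}$ otherwise.

Replace the vectors one at a time. A neuron has a unique path to the root, so a change of size $t$ in its output changes $f$ by at most $B(c_1B)^{L-k}t$. Each replacement therefore costs at most $(n+1)\varepsilon/A$. Finally, round each of the $N_L$ output weights to accuracy $\varepsilon/A$, using at most $2AB/\varepsilon$ values. The total error is at most $\varepsilon$.

Apart from powers of $B$, each parameter contributes a factor of at most $6c_1^{L+1}A/\varepsilon$ to the count. A neuron of level $k$ contributes $(L+1-k)+n(L+2-k)$ to the exponent of $B$. The total exponent is

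$$\sum_{k=0}^L(L+1-k)P_k+(L+2)P_0+\sum_{k=1}^L(L+2-k)P_{k-1}+P_L=E_L.$$

Without (6), each neuron contributes one more power of $B$. $\square$

We turn to Theorem 2. Until the end of its proof, all constants depend only on $\sigma$. For $p=(\zeta,\mu)$ with $\mu>0$, define

$$G_p(y)=\frac{\sigma(\zeta+\mu y)}{\sigma(\zeta)}.$$

The identity $G_p(0)=1$ holds for every $p$. It is the reason why upper layers will barely disturb the information coming from lower ones.

**Lemma 2.** *There are a closed square $Q\subset\mathbb R\times[1/2,2]$ with side length in $(0,1]$ and constants $t_0,\kappa>0$, $Y\ge3$ with the following property. For any $\mathbf p,\mathbf p'\in Q^3$, there is $\mathbf y^*\in\mathbb R^3$ with $|\mathbf y^*|+t_0<Y$ such that $\Gamma(\mathbf p,t)=\sum_{\ell=1}^3G_{p_\ell}(y_\ell^*+t)$ satisfies*

$$\Gamma(\mathbf p,-t_0)\le1-2\kappa,\qquad\Gamma(\mathbf p,t_0)\ge1+2\kappa, \tag{14}$$

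$$|\Gamma(\mathbf p,t)-\Gamma(\mathbf p',t)|\ge3\kappa|\mathbf p-\mathbf p'|\qquad\text{for }|t|\le t_0. \tag{15}$$

**Proof.** Put $\chi=\sigma'/\sigma>0$. If $1/\chi$ were affine on $\mathbb R$, it would be constant and $\sigma$ would be unbounded. Hence there is $\zeta_0$ such that $1/\chi$ is not affine on $(-\infty,\zeta_0]$. Let $p_0=(\zeta_0,1)$ and $G=G_{p_0}$. The gradient of $G_p(y)$ in $p$ at $p_0$ is

$$V(y)=G(y)\big(\chi(\zeta_0+y)-\chi(\zeta_0),\ y\chi(\zeta_0+y)\big).$$

Its components are linearly independent on $(-\infty,0)$. Indeed, a relation with coefficients $a,b$ reads $(a+by)\chi(\zeta_0+y)=a\chi(\zeta_0)$. The choice of $\zeta_0$ forces $a=0$, and then $b=0$. Also $V(0)=0$, and $V(y)\to0$ as $y\to-\infty$ by (8).

We claim that the vectors $\mathbf V(\mathbf y)=(V(y_1),V(y_2),V(y_3))$ with $\sum_\ell G(y_\ell)=1$ span $\mathbb R^6$. Suppose that $(\xi_1,\xi_2,\xi_3)\in(\mathbb R^2)^3$ is orthogonal to all of them. The functions $F_\ell(s)=\xi_\ell\cdot V(G^{-1}(s))$ extend continuously to $[0,1]$, vanish at both endpoints, and satisfy

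$$F_1(s_1)+F_2(s_2)+F_3(s_3)=0\qquad\text{if }s_\ell\ge0,\ s_1+s_2+s_3=1.$$

Taking $s_2=0$ and then $s_1=0$ gives $F_1(s)=F_2(s)=-F_3(1-s)$. Consequently $F_1$ satisfies Cauchy's equation $F_1(s_1)+F_1(s_2)=F_1(s_1+s_2)$. It is therefore linear, and $F_1(1)=0$ makes it zero. Thus every $F_\ell$ vanishes, and so does every $\xi_\ell$. This proves the claim.

Choose six points $\mathbf y^i$ with $\sum_\ell G(y^i_\ell)=1$, and $\gamma>0$, such that $\max_i|\xi\cdot\mathbf V(\mathbf y^i)|\ge2\gamma|\xi|$ for all $\xi\in\mathbb R^6$. By continuity, there is $t_0>0$ such that the gradient in $\mathbf p$ of $\sum_\ell G_{p_\ell}(y_\ell^i+t)$ is within $\gamma$ of $\mathbf V(\mathbf y^i)$ in the sum norm whenever $|t|\le t_0$ and all $|p_\ell-p_0|\le t_0$.

For $\mathbf y^*$, take the point attaining the maximum for $\xi=\mathbf p-\mathbf p'$. The mean value theorem gives (15) for any $\kappa\le\gamma/3$. Since $G$ is strictly increasing, (14) holds once $\kappa$ and the square $Q$, centered at $p_0$, are small enough. Only six points occur, so $Y$ exists. $\square$

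**Remark.** Two summands would not suffice for the logistic function. With $X_\ell=e^{\mu_\ell y_\ell}$, the curve $G_{p_1}(y_1)+G_{p_2}(y_2)=1$ is

$$X_1+X_2+\big(e^{\zeta_1}+e^{\zeta_2}+e^{\zeta_1+\zeta_2}\big)X_1X_2=1.$$

It does not determine $\zeta_1$ and $\zeta_2$ separately.

We record some consequences of (8). Decrease $\kappa$ so that $\kappa\le1/2$ and $G_p'\ge2\kappa$ on $[-2,2]$ for all $p\in Q$. For some $C_1\ge1$ and all $p,p'\in Q$,

$$\begin{aligned}
|G_p(y')-G_p(y)|&\ge2\kappa\min\{1,|y'-y|\} &&(|y|\le1,\ y'\in\mathbb R),\\
|G_{p'}(y')-G_p(y)|&\le C_1(|p'-p|+|y'-y|) &&(y,y'\in\mathbb R),\\
|G_{p'}(y)-G_p(y)|&\le C_1|y|\,|p'-p| &&(|y|\le1).
\end{aligned} \tag{16}$$

The second line holds because all first derivatives are bounded. The third uses $\sigma\in C^2$ and $G_p(0)=1$. Define also

$$\omega(T)=\sup_{p\in Q,\ y\le-T}\big(G_p+|\partial_\zeta G_p|+|\partial_\mu G_p|+\partial_yG_p\big)(y).$$

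Then $\omega(T)\le C/T$ for $T\ge1$, and $\omega$ decays exponentially if $\sigma'$ does.

*The construction.* Number the children of each node. A level-one node then has an address $(j_L,\dots,j_1)$, read from the root. We order the level-one nodes in $d$ ways:

- $<_1$ is the lexicographic order, and $<_2$ is its reverse;
- $<_3$ is the lexicographic order in which the digits at level $k$ are arranged as $1,N_k,N_k-1,\dots,2$;
- for $\ell>3$, the order $<_\ell$ equals $<_1$.

Put $\Delta=1/(P_1+1)$. Let $(i,\ell)$ denote the leaf of the level-one node $i$ that reads $x^{(\ell)}$. Its *window* $I_{i,\ell}\subset(0,1)$ is the closed interval of length $\Delta$ centered at $r\Delta$, where $r\in\{1,\dots,P_1\}$ is the rank of $i$ in $<_\ell$.

Give each leaf $u$ a position $s_u$ in the middle half of its window. Give each neuron $u$ a parameter $p_u=(\zeta_u,\mu_u)\in Q$, with $p_u=p_0$ if its level is not in $\mathcal K$. For $\lambda\ge1$, define

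$$y_u=\lambda(s_u-x^{(\ell)})\ \text{ for }u=(i,\ell),\qquad g_u=G_{p_u}(y_u)\ \text{ for every neuron }u,$$

$$y_v=\iota_v\lambda\Big(\sum_{u\prec v}g_u-1\Big)\ \text{ for every node }v\text{ of level at least one}, \tag{17}$$

where $\iota_v=-1$ at level one and $\iota_v=1$ above it.

The function $f=y_o+\lambda$ has the form (2), with $h_u=\sigma(\zeta_u+\mu_uy_u)$, and its parameters are bounded by $C_0\lambda$ for a constant $C_0$. We take $\lambda=B/C_0$ and call these nets *admissible*. They belong to $\mathcal H_B$.

Set $K=6C_1^2/\kappa$, $N_{-1}=r_{-1}=R_{-1}=1$, and, for $0\le j\le L$,

$$r_j=KN_{j-1}\lambda r_{j-1},\qquad R_j=\frac{r_j}{(\kappa\lambda)^{j+1}},\qquad\tau_j=\frac{\kappa^2}{2C_1R_j}.$$

The numbers $R_j$ increase and do not depend on $\lambda$. We have $R_0=K/\kappa$, and $R_j\le A^C$ by (4). The numbers $\tau_j$ decrease and are less than $\kappa$.

Let $T_0=\lambda\Delta/4$ and $T_j=\kappa\lambda$ for $j\ge1$. Either hypothesis on $B$ in Theorem 2, with a large enough constant, ensures that

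$$T_j\ge Y,\qquad N_j\omega(T_j)\le\tau_j\qquad(0\le j\le L). \tag{18}$$

Indeed, $\tau_0$ is a constant and $N_0\omega(T_0)\le CP_0/\lambda$. For $j\ge1$, it suffices that $\omega(\kappa\lambda)$ be smaller than a fixed negative power of $A$.

Call a node of level $j$ *on* at $x$ if its $y$-value is at least $T_j$, and *off* if that value is at most $-T_j$. By (16), a neuron that is on has $g_u\ge1+2\kappa$. By (18), siblings of level $j$ that are off have $g$-values summing to at most $\tau_j\le1/2$. Hence (17) gives the following *switching rules*:

- A node of level at least two is on if some child is on, and off if all children are off.
- A node of level one is off if some child is on, and on if all children are off.

Call $v$ *exposed* at $x$ if all siblings of $v$, and all siblings of its ancestors, are off at $x$.

**Lemma 3.** *The following statements hold simultaneously for all admissible nets.*

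*(a) Each leaf is exposed along a segment in $\mathbb I^d$, and is on at one endpoint and off at the other.*

*(b) Let $u$ have level $k\in\mathcal K$ and parent $v$. There are three children $u_1,u_2,u_3$ of $v$, including $u$, and a three-dimensional box $X\subset\mathbb I^d$ such that, throughout $X$, the node $v$ is exposed and its other children are off. For $\ell=1,2,3$, the node $u_\ell$ is on throughout one face of the $\ell$-th pair of opposite faces, and off throughout the other.*

**Proof.** A leaf is on at and to the left of the left endpoint of its window. It is off at and to the right of the right endpoint. Thus, if $x^{(\ell)}\in I_{i,\ell}$, then every level-one node $i'>_\ell i$ is off, and every leaf $(i',\ell)$ with $i'<_\ell i$ is off.

Fix a level-one node $i$. Every other level-one node follows $i$ in $<_1$ or in $<_2$, and so is off throughout $\prod_\ell I_{i,\ell}$. Hence $i$ is exposed there. Freezing all but one, or all but three, coordinates at their right endpoints proves (a), and (b) for $k=0$.

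Let $k\ge1$. Take $u_1,u_2,u_3$ to be the children numbered $j+1,1,j$, where $2\le j\le N_k-1$ is chosen so that $u$ is among them. In the order $<_\ell$, the subtree of $u_\ell$ is the last of the three. Let $i_\ell$ be the $<_\ell$-first level-one node in that subtree. Define $X$ by $x^{(\ell)}\in I_{i_\ell,\ell}$ for $\ell\le3$ and $x^{(\ell)}=1$ for $\ell>3$.

Every level-one node $i'\notin\{i_1,i_2,i_3\}$ satisfies $i'>_\ell i_\ell$ for some $\ell$:

- in the subtree of $u_\ell$, use that $\ell$;
- in the subtree of a child numbered above $j+1$, use $\ell=1$;
- in the subtree of a child numbered $2,\dots,j-1$, use $\ell=3$;
- outside the subtree of $v$, use $\ell=1$ or $\ell=2$.

All these nodes are therefore off throughout $X$. It follows that $v$ is exposed and its other children are off.

All leaves of $i_\ell$ except $(i_\ell,\ell)$ are off throughout $X$, since $i_\ell<_{\ell'}i_{\ell'}$ for $\ell'\in\{1,2,3\}\setminus\{\ell\}$. Hence $i_\ell$ is off when $x^{(\ell)}$ is at its left endpoint and on when it is at its right endpoint. The switching rules transfer both states to $u_\ell$. $\square$

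Consider two admissible nets $f,f'$, and mark the quantities of the second with primes. Put

$$\delta_{-1}=\max_{u\text{ a leaf}}|s_u-s_u'|,\qquad\delta_j=\max_{u\text{ of level }j}|p_u-p_u'|\quad(0\le j\le L).$$

**Lemma 4.** *There is a constant $C_2$ such that*

$$\|f-f'\|_{L_\infty(\mathbb I^d)}\ge\min\Big\{3,\ A^{-C_2}\max_{-1\le j\le L}B^{L+1-j}\delta_j\Big\}.$$

**Proof.** Let $\Theta=\max_j\delta_j/r_j$, and let the maximum be attained at $j=k$. We may assume that $\Theta>0$.

*Step 1: upper bounds for the differences.* Let $e_j$ be the supremum of $|y_u-y_u'|$ over $x\in\mathbb I^d$ and nodes $u$ of level $j$. Then $e_0\le\lambda\delta_{-1}$, and (16) gives $e_{j+1}\le C_1\lambda N_j(\delta_j+e_j)$. By induction,

$$e_j\le\frac{2C_1}K\Theta r_j=\frac\kappa{3C_1}\Theta r_j\qquad(0\le j\le L). \tag{19}$$

In particular, $e_j$ and $\delta_j$ are at most $\Theta r_j$. Suppose that some siblings of level $j$ are off at $x$ in both nets. By (18) and the mean value theorem, the sums over these siblings satisfy

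$$\sum g_u\le\tau_j,\qquad\sum|g_u-g_u'|\le\tau_j\min\{1,\Theta r_j\}. \tag{20}$$

*Step 2: a test point.* We find a node $v$ of level $k+1$ and a point $x$ at which $v$ is exposed in both nets and

$$y_o(x)=0,\qquad|y_v(x)-y_v'(x)|\ge\kappa\lambda\delta_k. \tag{21}$$

If $k=-1$, let $v$ be a leaf attaining $\delta_{-1}$. By the switching rules, $y_o$ has opposite signs at the ends of the segment in Lemma 3(a). Take a zero on that segment. Since $|y_v-y_v'|=\lambda\delta_{-1}$, we obtain (21).

If $k\ge0$, then $k\in\mathcal K$ because $\delta_k>0$. Apply Lemma 3(b) to a neuron attaining $\delta_k$. Then apply Lemma 2 to the parameters $\mathbf p,\mathbf p'$ of $u_1,u_2,u_3$, noting that $|\mathbf p-\mathbf p'|=\delta_k$. On the four-dimensional box $X\times[-t_0,t_0]$, define

$$\Phi_\ell(x,t)=\pm\big(y_{u_\ell}(x)-y_\ell^*-t\big)\quad(\ell\le3),\qquad\Phi_4(x,t)=\iota_vy_o(x).$$

Since $T_k\ge Y$, the signs can be chosen so that, for $\ell\le3$, the function $\Phi_\ell$ is negative on the lower $\ell$-th face and positive on the upper one.

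We argue as in the proof of the Poincaré–Miranda theorem. Let $\Pi$ be the coordinatewise projection onto the box. By Brouwer's theorem, $\xi\mapsto\Pi(\xi-\Phi(\xi))$ has a fixed point $(x,t)$. There, a component of $\Phi$ can be positive only on its lower face and negative only on its upper face. Thus $\Phi_1=\Phi_2=\Phi_3=0$.

If $t=t_0$, then (14) gives $\iota_vy_v\ge\kappa\lambda$. If $t=-t_0$, then (14) and (20) give $\iota_vy_v\le-\kappa\lambda$. In either case $v$ is on or off. As $v$ is exposed, the root has the same state. So $\Phi_4>0$ in the first case and $\Phi_4<0$ in the second, and both are impossible at the fixed point. Hence $|t|<t_0$ and $y_o(x)=0$.

At this point, (15), (16), (19) and (20), together with $\Theta r_k=\delta_k$, give

$$\lambda^{-1}|y_v-y_v'|\ge3\kappa\delta_k-3C_1e_k-\tau_k\delta_k\ge\kappa\delta_k.$$

This proves (21).

*Step 3: amplification.* Let $v=v_{k+1},\dots,v_{L+1}=o$ be the path to the root, and evaluate everything at $x$. We first show that

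$$|y_{v_j}|\le\tau_j/\kappa<1\qquad(k+1\le j\le L). \tag{22}$$

Use downward induction, starting from $y_o=0$. By (17), (20) and $\kappa\lambda\ge1$,

$$|g_{v_j}-1|\le|y_{v_{j+1}}|/\lambda+\tau_j\le2\tau_j.$$

The first line of (16), with $y=0$, now gives (22).

Put $\vartheta_j=(\kappa\lambda)^{j+1}\Theta$. We claim that

$$|y_{v_j}-y_{v_j}'|\ge\min\{3,\vartheta_j\}\qquad(k+1\le j\le L+1). \tag{23}$$

For $j=k+1$, this follows from (21) and $R_k\ge1$. Suppose it holds for some $j\le L$. Since $Q$ has side at most one,

$$\delta_j\le\min\{1,\Theta r_j\}\le R_j\min\{1,\vartheta_j\}.$$

Write

$$g_{v_j}'-g_{v_j}=[G_{p'}(y')-G_{p'}(y)]+[G_{p'}(y)-G_p(y)],$$

with all quantities taken at $v_j$. The first and third lines of (16), with (20) and (22), yield

$$\begin{aligned}
\lambda^{-1}|y_{v_{j+1}}-y_{v_{j+1}}'|&\ge2\kappa\min\{1,\vartheta_j\}-\frac{C_1\tau_j}\kappa\delta_j-\tau_j\min\{1,\Theta r_j\}\\
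&\ge\Big(2\kappa-\frac{2C_1}\kappa\tau_jR_j\Big)\min\{1,\vartheta_j\}\\
&=\kappa\min\{1,\vartheta_j\}.
\end{aligned}$$

Since $\kappa\lambda\ge3$, this proves (23) for $j+1$.

At the root, $y_o-y_o'=f-f'$. For every $j$, the definition of $\Theta$ and (4) give

$$\vartheta_{L+1}\ge\frac{(\kappa\lambda)^{L+1-j}\delta_j}{R_j}\ge A^{-C_2}B^{L+1-j}\delta_j.\qquad\square$$

**Proof of Theorem 2.** Let each $s_u$ range over a grid of spacing $3\varepsilon A^{C_2}B^{-(L+2)}$. For each neuron of level $k\in\mathcal K$, let both coordinates of $p_u$ range over grids of spacing $3\varepsilon A^{C_2}B^{-(L+1-k)}$. By Lemma 4, distinct choices give nets at distance at least $3\varepsilon$. No $\varepsilon$-ball contains two of them.

An interval of length $a$ contains a grid of spacing $b$ with at least $a/b$ points. The intervals for $s_u$ have length $\Delta/2\ge1/(2A)$, and the side of $Q$ is a constant. Multiplying the grid sizes proves (9). Combining (9) with (3), (4) and Theorem 1 proves (10). $\square$

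For Theorem 3, we use the following case of [15, Theorem 11.4], in which the empirical covering number has been bounded by the uniform one.

**Lemma 5.** *Let $\mathcal F$ be a set of continuous functions bounded by $M$, and let $s>0$. Except with probability at most*

$$14\,\mathcal N\Big(\frac1{80Mm},\mathcal F\Big)\exp\Big(-\frac{sm}{2568M^4}\Big),$$

*every $f\in\mathcal F$ satisfies $\|f-f_\rho\|_\rho^2\le2(\mathcal E_D(f)-\mathcal E_D(f_\rho))+s+1/m$.*

**Proof of Theorem 3.** Take $\mathcal F=\pi_M\mathcal H_B$. By Theorem 1 and (13), the logarithm of the covering number in Lemma 5 is at most $CAL\log m$. The exceptional probability is thus at most $\delta/2$ for $s=C(AL\log m+\log(2/\delta))/m$.

Let $h$ attain the minimum in (12). Then $\mathcal E_D(\pi_Mf_D)\le\mathcal E_D(f_D)\le\mathcal E_D(h)$. Put $M'=4M+\tilde c$ and $\xi=(h(x)-y)^2-(f_\rho(x)-y)^2$. We have

$$\mathbb E\xi=\|h-f_\rho\|_\rho^2,\qquad|\xi|\le M'^2,\qquad\mathbb E\xi^2\le M'^2\,\mathbb E\xi.$$

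By Bernstein's inequality, with probability at least $1-\delta/2$,

$$\mathcal E_D(h)-\mathcal E_D(f_\rho)\le2\mathbb E\xi+\frac{2M'^2\log(2/\delta)}m.$$

On the intersection of the two events,

$$\|\pi_Mf_D-f_\rho\|_\rho^2\le4\tilde c^2A^{-2\beta}+C\,\frac{AL\log m+\log(2/\delta)}m.$$

Substituting (13) finishes the proof. $\square$

**Proof of Theorem 4.** Let $Z(t)=\operatorname{dist}(t,2\mathbb Z)$, so that $Z(nZ(t))=Z(nt)$ for integers $n$. Define

$$\psi(t)=4^{-q}Z(4^qt)\quad\text{for }2^{-q}\le t\le2^{1-q},\quad q=1,2,\dots,$$

and put $\psi=0$ outside $(0,1]$. This function satisfies (5) with $c_1=1$. Moreover,

$$\psi(\tfrac12+s)=s\quad(0\le s\le\tfrac14),\qquad4^q\psi\big(2^{-q}(1+s)\big)=Z(2^qs)\quad(0\le s\le1).$$

Use $\psi$ at every level. Set $q=\lfloor\log_4B\rfloor$, $J=\lfloor(qL-3)/2\rfloor$ and $n=P_0J$. By (4) and (13), $L=O(\log m)$ and $q\asymp\log m$. Hence, for large $m$,

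$$\frac nm\asymp\frac{AL\log m}m\asymp\Big(\frac{L\log m}m\Big)^{\frac{2\beta}{2\beta+1}}=o(1). \tag{24}$$

Restrict the input to the diagonal $x=(t,\dots,t)$, and number the leaves $1,\dots,P_0$. Given $\theta_i\in[0,1]$, let leaf $i$ compute

$$H_i=\psi\big(\tfrac12+(1+\theta_i)(P_0t-i+1)\big).$$

At the other neurons and at the root, put

$$H_v=4^q\psi\Big(2^{-q}\Big(1+\sum_{u\prec v}H_u\Big)\Big),\qquad f=\sum_{u\prec o}H_u.$$

All parameters are bounded by $\max\{2P_0,4^q\}\le B$, so $f\in\mathcal H_B$.

Consider the $n$ points $t_{i,j}=(i-1+4^j2^{-qL})/P_0$, where $1\le i\le P_0$ and $1\le j\le J$. Since $4^j2^{-qL}\le1/8$, leaf $i$ has value $(1+\theta_i)4^j2^{-qL}$ at $t_{i,j}$, and all other leaves vanish there. Each of the $L$ neurons above leaf $i$ applies $s\mapsto Z(2^qs)$, while the remaining neurons vanish. Therefore

$$f(t_{i,j})=Z\big(4^j(1+\theta_i)\big)=Z(4^j\theta_i).$$

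This is the $j$-th iterate at $\theta_i$ of the map $s\mapsto Z(4s)$, which takes each of $[0,1/4]$ and $[3/4,1]$ onto $[0,1]$. By choosing preimages successively, we can prescribe which of these two intervals contains $f(t_{i,j})$, independently at all $n$ points.

Let the marginal distribution be uniform on these points. For $n\ge8$, the Varshamov–Gilbert bound [16, Lemma 2.9] provides $S\ge2^{n/8}$ binary words of length $n$ with pairwise Hamming distances at least $n/8$. The corresponding nets $f_1,\dots,f_S$ have pairwise squared $L_2$ distances at least $1/32$.

Put $a=\sqrt{n/(100m)}$, which is at most $1/2$ for large $m$. Under $\rho_r$, let $y\in\{-1,1\}$ have conditional mean $af_r\in\mathcal H_B$. The Kullback–Leibler divergence between two laws on $\{-1,1\}$ with means $b,b'$ is at most $(b-b')^2/(1-b'^2)$. The sample laws therefore have pairwise divergences at most $4ma^2/3=n/75$.

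By Fano's inequality [16, Section 2.7], every rule for identifying $r$ fails, under some $\rho_r$, with probability at least

$$1-\frac{n/75+\log2}{\log S}\ge\frac12$$

for large $m$. Apply this to the rule that selects the function $af_r$ nearest to $\hat f$. Whenever it fails, $\|\hat f-af_r\|_{\rho_r}^2\ge a^2/128$. The theorem follows from (24). $\square$

## 6. CONCLUSION

We have shown that $B^{E_L}\varepsilon^{-A_L}$ is the exact order of the covering number of sigmoidal tree nets whose branching numbers are at least three. Each neuron of level $k$ carries two parameters with about $B^{L+1-k}/\varepsilon$ distinguishable values, and each leaf carries a third with about $B^{L+2}/\varepsilon$ values. We have also found the optimal learning rate over the class of bounded Lipschitz activation functions.

Two questions remain open. The first is to determine the factor $A_L^{O(A_L)}$ in (1), which matters when $L$ is fixed and $B$ and $1/\varepsilon$ are fixed powers of $A_L$. The second is to find the exact exponents for trees with binary levels, for $d\le2$, and for the Gaussian activation function.

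## REFERENCES

1. Cucker F, Zhou DX. *Learning Theory: An Approximation Theory Viewpoint*. Cambridge University Press (2007).
2. Chui CK, Li X, Mhaskar HN. Neural networks for localized approximation. *Math Comput.* (1994) **63**:607–23.
3. Kohler M, Krzyżak A. Nonparametric regression based on hierarchical interaction models. *IEEE Trans Inform Theory.* (2017) **63**:1620–30.
4. Chui CK, Lin SB, Zhou DX. Deep net tree structure for balance of capacity and approximation ability. *Front Appl Math Stat.* (2019) **5**:46.
5. Guo ZC, Shi L, Lin SB. Realizing data features by deep nets. arXiv:1901.00130.
6. Anthony M, Bartlett PL. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press (1999).
7. Schmidt-Hieber J. Nonparametric regression using deep neural networks with ReLU activation function. *Ann Statist.* (2020) **48**:1875–97.
8. Liu Y, Wang Z, Wu L, Zhang S. Smoothness adaptivity in constant-depth neural networks: optimal rates via smooth activations. arXiv:2602.19691.
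9. Shen G. Exploring the complexity of deep neural networks through functional equivalence. In: *International Conference on Machine Learning* (2024).
10. Ou W, Bölcskei H. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378.
11. Deng R, Shen G, Xiong T. Sharp covering-number bounds for feedforward ReLU networks via parameter symmetries. arXiv:2611.15300.
12. Fefferman C. Reconstructing a neural net from its output. *Rev Mat Iberoam.* (1994) **10**:507–55.
13. Rolnick D, Kording KP. Reverse-engineering deep ReLU networks. In: *International Conference on Machine Learning* (2020).
14. Telgarsky M. Benefits of depth in neural networks. In: *Conference on Learning Theory* (2016).
15. Györfi L, Kohler M, Krzyżak A, Walk H. *A Distribution-Free Theory of Nonparametric Regression*. Springer (2002).
16. Tsybakov AB. *Introduction to Nonparametric Estimation*. Springer (2009).
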